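\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nolistsep}

\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Db}{\mathbb{D}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Sb}{\mathbb{S}^{d-1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\kk}{\mathsf{k}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\scap}{cap}

\title{Uniformity of $f$-MICL at Every Batch Size:\\ Optimal Equidistribution or Finite Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
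\maketitle

\begin{abstract}
The uniformity theorem for $f$-MICL, the contrastive objective built from an $f$-divergence, states that under a convexity condition the optimal features form a regular simplex. It requires the batch size $N$ to be at most $d+1$, where $d$ is the feature dimension. We remove this restriction and answer two questions: (1) Which divergences keep the features uniform as $N$ grows, and how uniform are they? (2) What do the other common divergences produce? For the first question, we prove that uniformity holds for all kernel parameters if and only if $f$ is a \textbf{power mixture}. In that case every minimizer is within $O(N^{-1/(d-1)})$ of the uniform distribution in the $\infty$-Wasserstein distance, which is the optimal order. This covers the Kullback--Leibler, Pearson, squared Hellinger and Tsallis divergences. For the second question, we prove that the Jensen--Shannon and Vincze--Le Cam divergences undergo \textbf{finite collapse}, although they satisfy the convexity condition. In every dimension, the number of distinct features in any local minimizer is bounded independently of $N$.
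\end{abstract}

\section{Introduction}

A contrastive loss pulls two views of one sample together and pushes different samples apart. Following \citet{wang2020}, the second effect is described as \emph{uniformity}: the features should spread evenly over the hypersphere. \citet{lu2023} introduced $f$-MICL, which assigns a contrastive objective to each $f$-divergence, and proved a uniformity theorem for the whole family. If an associated function $h$ is strictly convex and $N\le d+1$, the negative-pair term is minimized only by regular simplices. They proposed this convexity as a criterion for selecting $f$.

The condition $N\le d+1$ leaves enough room for all pairs to be equidistant, so all admissible divergences have the same minimizer. With more samples this is impossible, and the theorem gives no information. We therefore ask:

\textit{(1) For which $f$ do the minimizers remain uniform without a bound on the batch size, and at what rate?}

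\textit{(2) Is the convexity criterion still sufficient? If it is not, what replaces uniformity?}

Both answers can be read from the function $w(u)=u^2f''(u)$. Uniformity for all kernel parameters holds exactly when $w$ is a nonconstant positive mixture of the powers $u^\alpha$, $\alpha\ge0$. If instead $w$ is rational and has a nonzero complex pole, then the features coincide in a bounded number of groups, even though $h$ is convex. For the Jensen--Shannon divergence, $w(u)=u/(1+u)$, and the collapse is caused by the pole at $u=-1$.

Our contributions are the following:
\begin{itemize}
\item We characterize the divergences that give uniformity at all batch sizes. For them we prove the optimal rate for global minimizers, and a logarithmic rate for all local minimizers (Theorem~\ref{thm:uniform}).
\item We prove finite collapse for rational $w$ with a nonzero pole (Theorem~\ref{thm:collapse}). The features coincide exactly at finite $N$, and the result holds for every second-order stationary point.
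\item We decide which alternative occurs for each divergence listed by \citet{lu2023} that meets their criterion (Corollary~\ref{cor:family}).
\end{itemize}

\section{The Negative Term of $f$-MICL}\label{sec:prelim}

Throughout, $d\ge2$ and $f$ is convex and differentiable on $(0,\infty)$, with convex conjugate $f^*$. For parameters $\mu,\sigma>0$, let $G_\sigma(r)=\mu e^{-r/(2\sigma^2)}$ and $h=f^*\circ f'\circ G_\sigma$. The negative term of $f$-MICL at a configuration of features $X=(x_1,\dots,x_N)\in(\Sb)^N$ is
\begin{align}
E_N(X)=\sum_{i\ne j}h(\|x_i-x_j\|^2)=\sum_{i\neq j}K(x_i\cdot x_j),\qquad K(t):=h(2-2t).
\end{align}

\begin{thm}[{\citealp[Theorem 4]{lu2023}}]\label{thm:old}
If $2\le N\le d+1$ and $h$ is strictly convex on $[0,4]$, then every minimizer of $E_N$ is a regular simplex centered at the origin.
\end{thm}

Put $\beta=1/\sigma^2$. Fenchel's equality $f^*\circ f'(u)=uf'(u)-f(u)$ gives
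\begin{align}\label{eq:F}
K(t)=F(\log\mu+\beta(t-1)),\qquad F(s):=e^sf'(e^s)-f(e^s),
\end{align}
which defines $K$ on all of $\Rb$. For smooth $f$ we call $w(u):=u^2f''(u)$ the \emph{profile} of $f$. Then $F'(s)=w(e^s)$, and
\begin{align}\label{eq:Kprime}
K'(t)=\beta\,w(u),\qquad K''(t)=\beta^2u\,w'(u),\qquad\text{where } u=\mu e^{\beta(t-1)}.
\end{align}
Table~\ref{tab:profiles} lists the profiles of common divergences.

A large batch cannot be equidistant, so we measure uniformity by transport. Let $\omega$ be the uniform distribution on $\Sb$ and let $\rho_X=\frac1N\sum_i\delta_{x_i}$. The distance $W_\infty(\rho_X,\omega)$ is the least $r$ such that $\rho_X$ can be transported to $\omega$ with no mass moving farther than geodesic distance $r$. It dominates all the Wasserstein distances $W_p$. The caps of this radius around the features cover the sphere, so every configuration satisfies
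\begin{align}\label{eq:lower}
W_\infty(\rho_X,\omega)\ge c_d\,\big(\#\{x_1,\dots,x_N\}\big)^{-1/(d-1)}\ge c_d\,N^{-1/(d-1)},
\end{align}
where $c_d>0$ and $\#$ counts distinct points.

Since training need not reach a global minimizer, we also consider a larger class of configurations.

\begin{definition}[\textbf{stable configuration}]
A configuration $X$ is stable if the Riemannian gradient of $E_N$ on $(\Sb)^N$ vanishes at $X$ and the Hessian is positive semidefinite there.
\end{definition}

For smooth $f$, every local minimizer is stable.

\begin{table}[t]
\centering
\caption{Profiles and large-batch behavior. KL: Kullback--Leibler; SH: squared Hellinger; JS: Jensen--Shannon; VLC: Vincze--Le Cam. We take $\alpha>1$, $0<a<1$ and $b=1-a$. The fourth column gives the values of $\mu$ for which $h$ is strictly convex on $[0,4]$.}
\label{tab:profiles}
\smallskip
\begin{tabular}{lllll}
\toprule
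\textbf{Divergence} & $f(u)$ & $w(u)$ & Convexity & Behavior\\
\midrule
KL & $u\log u$ & $u$ & all $\mu$ & uniform\\
Pearson $\chi^2$ & $(u-1)^2$ & $2u^2$ & all $\mu$ & uniform\\
SH & $(\sqrt u-1)^2$ & $\sqrt u/2$ & all $\mu$ & uniform\\
Tsallis-$\alpha$ & $(u^\alpha-1)/(\alpha-1)$ & $\alpha u^\alpha$ & all $\mu$ & uniform\\
Jeffrey & $(u-1)\log u$ & $1+u$ & all $\mu$ & uniform\\
\midrule
JS & $u\log u-(u+1)\log\frac{1+u}{2}$ & $u/(1+u)$ & all $\mu$ & collapse\\
VLC & $(u-1)^2/(u+1)$ & $8u^2/(1+u)^3$ & $\mu\le2$ & collapse\\
Skew KL & $u\log\frac{u}{au+b}$ & $b^2u/(au+b)^2$ & $\mu\le b/a$ & collapse\\
\bottomrule
\end{tabular}
\end{table}

\section{Uniformity at Every Batch Size}\label{sec:main}

We now answer the two questions and apply the answers to the $f$-MICL family. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Power mixtures}

\begin{definition}[\textbf{power mixture}]
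The function $f$ is a power mixture if there is a positive measure $\nu$ on $[0,\infty)$, with $\nu((0,\infty))>0$, such that
\[
u^2f''(u)=\int u^\alpha\,d\nu(\alpha)<\infty\qquad\text{for all }u>0.
\]
\end{definition}

\begin{thm}[\textbf{Uniformity}]\label{thm:uniform}
For each $d\ge2$ there is a constant $C_d$ such that the following conditions on $f$ are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $f$ is a power mixture.
\item For all $\mu,\sigma>0$ and all sufficiently large $N$, every minimizer $X$ of $E_N$ satisfies
\[
W_\infty(\rho_X,\omega)\le C_d\,N^{-1/(d-1)}.
\]
\item $f$ is smooth, and for all $\mu,\sigma>0$ there is $C$ such that every stable configuration with $N\ge3$ satisfies $W_\infty(\rho_X,\omega)\le C\log\log N/\log N$.
\item For all $\mu,\sigma>0$ and every sequence of minimizers $X_N$ of $E_N$, the measures $\rho_{X_N}$ converge weakly to $\omega$.
\end{enumerate}
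\end{thm}

By \eqref{eq:lower}, the order in (b) is the best possible for any $N$ points. If the constant is allowed to depend on $f,\mu,\sigma$ as well, the bound holds for every $N\ge2$. The equivalence holds in each fixed dimension.

\textbf{Idea of the proof.} For a power mixture, the spherical harmonic coefficients of $K$ are positive and decay very quickly. Comparison with a spherical design then shows that a minimizer integrates polynomials of degree up to a constant times $N^{1/(d-1)}$ almost exactly. A Hall-type argument turns this into a bound on $W_\infty$. For the converse, letting $\sigma\to\infty$ isolates each derivative of $F$ and shows that it is nonnegative.

\subsection{Finite collapse}

When $f$ is not a power mixture, Theorem~\ref{thm:uniform} shows that uniformity fails for some parameters. For JS and VLC it fails for all parameters allowed by Theorem~\ref{thm:old}, and we can describe the failure.

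\begin{thm}[\textbf{Finite collapse}]\label{thm:collapse}
Suppose that the profile $w$ is a rational function with a pole in $\Cb\setminus\{0\}$, and that $h''>0$ on $(0,4)$. Then there is a finite number $M=M(d,f,\mu,\sigma)$ such that, for every $N\ge2$, every stable configuration of $E_N$ has at most $M$ distinct features.
\end{thm}

Thus at least $N/M$ samples share a single feature vector. By \eqref{eq:lower}, $W_\infty(\rho_X,\omega)\ge c_dM^{-1/(d-1)}$ however large the batch is. This happens even though $h$ is strictly decreasing, so that any two samples repel each other.

\textbf{Idea of the proof.} We first show that $K$ cannot be conditionally positive definite on an infinite subset of the sphere. Such a set would continue to a complex analytic set whose inner products with a fixed disc avoid the poles of $K'$, which violates the maximum principle. Next, we show that every large-batch limit of stable configurations has finite support. Stability only controls small displacements of the features, so positivity has to be recovered by integrating along the critical set of the potential. Finally, Ax's theorem shows that the real critical points of the limiting potential are isolated even among its complex critical points. The number of critical points then stays bounded under perturbation, and every feature is one of them.

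\subsection{Consequences for the $f$-MICL family}

\begin{cor}\label{cor:family}
Let $f$ be a divergence in Table~\ref{tab:profiles}, let $d\ge2$, and let $\mu,\sigma$ be such that $h$ is strictly convex on $[0,4]$.
\begin{enumerate}[label=(\roman*)]
\item If $2\le N\le d+1$, every stable configuration is a centered regular simplex.
\item For KL, Pearson $\chi^2$, SH, Tsallis-$\alpha$ and Jeffrey, there are $c,C>0$ such that, for all $N\ge2$, every minimizer satisfies $c\le N^{1/(d-1)}W_\infty(\rho_X,\omega)\le C$.
\item For JS, VLC and skew KL, the number of distinct features in a stable configuration is bounded independently of $N$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is Proposition~\ref{prop:small}, and part (ii) follows from Theorem~\ref{thm:uniform} and \eqref{eq:lower}. In part (iii), $w$ has a pole at $-1$ or $-b/a$. The derivative $w'(u)$ is a positive multiple of $1$, $2-u$ and $b-au$, respectively. By \eqref{eq:Kprime}, strict convexity is equivalent to the condition in the table, and it implies $h''>0$ on $(0,4)$. So Theorem~\ref{thm:collapse} applies.
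\end{proof}

In particular, the corollary applies to all six divergences in Table~1 of \citet{lu2023} at their setting $\mu=1$.

\textbf{A remark on VLC.} That table gives $f^*\circ f'(u)=3-4/(u+1)$ for VLC, whereas Fenchel's equality gives $4u^2/(1+u)^2-1$. We use the latter. The tabulated expression has profile $4u/(1+u)^2$, a multiple of the skew KL profile with $a=1/2$, so it also collapses for $\mu\le1$.

\section{Related Work}

\textbf{Uniformity in contrastive learning.} \citet{wang2020} showed that minimizers of the Gaussian energy, which is the KL case, converge weakly to $\omega$. \citet{koromilas2024} treat general kernel losses. They obtain the simplex for $N\le d+1$, the cross-polytope for $N=2d$, and optimality of $\omega$ for the expected loss under a complete monotonicity assumption. Exact optima at special values of $N$ go back to \citet{cohn2007}, and \citet{alcala2026} study the range $d+2\le N\le2d$ for cross-entropy. The implication (a)$\Rightarrow$(d) of Theorem~\ref{thm:uniform} is classical potential theory \citep{borodachov2019}, and our converse is a fixed-dimension relative of the theorem of \citet{schoenberg1942}. The main new content of that theorem is the optimal rate.

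\textbf{Designs and transport.} We rely on the optimal-size designs of \citet{brv2013}. \citet{borda2025} prove optimal $W_p$ bounds for exact designs when $p<\infty$, and a $W_\infty$ smoothing inequality on spheres of dimension at least three. Our Lemma~\ref{lem:transport} is a smoothing inequality of the same kind. It involves only finitely many harmonics and holds in all dimensions.

\textbf{Discreteness of minimizers.} In physics, negative Fourier coefficients of a bounded potential are a known criterion for clustering \citep{likos2001}. For analytic kernels that are not positive definite up to a constant, \citet{bilyk2021} proved that minimizing measures have support with empty interior, and are discrete on the circle. \citet{park2026} obtains finite support for certain families of kernels by excluding infinite sets on which the kernel is positive semidefinite. Our Lemma~\ref{lem:positive} has the same aim. Those results concern global minimizers over measures, where mass can be redistributed freely. Theorem~\ref{thm:collapse} assumes only second-order stationarity, and gives exact coincidence of finitely many particles. \citet{carrillo2017} prove discreteness of local minimizers for potentials that are flatter than quadratic at the origin. This does not apply here, since $K'(1)>0$.

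\textbf{Analytic tools.} The principle that positivity of an analytic kernel survives continuation is due to \citet{calabi1953}. The theorem of \citet{ax1971} has recently been used to show that Gaussian mixtures have finitely many modes; see \citet{amendola2026} and \citet{okuno2026}, the latter of whom credits the argument to Wang. Lemma~\ref{lem:isolated} uses the same type of transcendence count, with a Lagrange multiplier and for complex critical points.

\section{Conclusion}

Convexity of $h$ guarantees uniformity for $N\le d+1$, but it is not sufficient for large batches. For all kernel parameters simultaneously, the necessary and sufficient condition is that $f$ be a power mixture, and the minimizers are then uniform at the optimal rate. The JS and VLC objectives pass the convexity test, yet their stable configurations use a bounded number of feature vectors.

\textbf{Limitations and future work.} As in Theorem~\ref{thm:old}, the features are free variables, and we do not model the encoder. The number $M$ comes from a compactness argument and is not explicit. We therefore make no claim that collapse is visible at the batch sizes and dimensions used in practice. It would be interesting to determine how $M$ grows with $d$, and whether all stable configurations of a power mixture attain the optimal rate.

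\begin{thebibliography}{99}\small
\bibitem[Alcala et~al.(2026)]{alcala2026} J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule, and Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
\bibitem[Am\'endola and Rodriguez(2026)]{amendola2026} C.~Am\'endola and J.~I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
\bibitem[Ax(1971)]{ax1971} J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.
\bibitem[Bierstone and Milman(1988)]{bm1988} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem[Bilyk et~al.(2021)]{bilyk2021} D.~Bilyk, A.~Glazyrin, R.~Matzke, J.~Park, and O.~Vlasiuk. Energy on spheres and discreteness of minimizing measures. \emph{J. Funct. Anal.}, 280:108995, 2021.
\bibitem[Bondarenko et~al.(2013)]{brv2013} A.~Bondarenko, D.~Radchenko, and M.~Viazovska. Optimal asymptotic bounds for spherical designs. \emph{Ann. of Math.}, 178:443--452, 2013.
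\bibitem[Borda and Cuenin(2025)]{borda2025} B.~Borda and J.-C. Cuenin. Smoothing inequalities for transport metrics in compact spaces. arXiv:2510.21380, 2025.
\bibitem[Borodachov et~al.(2019)]{borodachov2019} S.~V. Borodachov, D.~P. Hardin, and E.~B. Saff. \emph{Discrete Energy on Rectifiable Sets}. Springer, 2019.
\bibitem[Calabi(1953)]{calabi1953} E.~Calabi. Isometric imbedding of complex manifolds. \emph{Ann. of Math.}, 58:1--23, 1953.
\bibitem[Carrillo et~al.(2017)]{carrillo2017} J.~A. Carrillo, A.~Figalli, and F.~S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 34:1299--1308, 2017.
\bibitem[Chirka(1989)]{chirka1989} E.~M. Chirka. \emph{Complex Analytic Sets}. Kluwer, 1989.
\bibitem[Cohn and Kumar(2007)]{cohn2007} H.~Cohn and A.~Kumar. Universally optimal distribution of points on spheres. \emph{J. Amer. Math. Soc.}, 20:99--148, 2007.
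\bibitem[Journ\'ee et~al.(2010)]{journee2010} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 20:2327--2351, 2010.
\bibitem[Koromilas et~al.(2024)]{koromilas2024} P.~Koromilas, G.~Bouritsas, T.~Giannakopoulos, M.~A. Nicolaou, and Y.~Panagakis. Bridging mini-batch and asymptotic analysis in contrastive learning: From InfoNCE to kernel-based losses. In \emph{ICML}, 2024.
\bibitem[Likos et~al.(2001)]{likos2001} C.~N. Likos, A.~Lang, M.~Watzlawek, and H.~L\"owen. Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. \emph{Phys. Rev. E}, 63:031206, 2001.
\bibitem[Lu et~al.(2023)]{lu2023} Y.~Lu, G.~Zhang, S.~Sun, H.~Guo, and Y.~Yu. $f$-MICL: Understanding and generalizing InfoNCE-based contrastive learning. \emph{Trans. Mach. Learn. Res.}, 2023. arXiv:2402.10150.
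\bibitem[Okuno(2026)]{okuno2026} A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.
\bibitem[Park(2026)]{park2026} J.~Park. Finite-rank rigidity and Nash-curve discreteness for correlation potentials. arXiv:2610.40475, 2026.
\bibitem[Schoenberg(1942)]{schoenberg1942} I.~J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.
\bibitem[Strassen(1965)]{strassen1965} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem[Wang and Isola(2020)]{wang2020} T.~Wang and P.~Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In \emph{ICML}, 2020.
\bibitem[Widder(1941)]{widder1941} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.
\end{thebibliography}

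\appendix

\section{Additional theoretical results}

\textbf{Notations.} We write $n=d-1$, $\dist$ for geodesic distance, $\scap(p,s)$ for the closed cap of radius $s$ around $p$, and $A^r$ for the closed $r$-neighborhood of $A\subset\Sb$. On $\Cb^d$, the product $z\cdot z'$ is bilinear and $\langle z,z'\rangle=z\cdot\overline{z'}$ is Hermitian. For a probability measure $\rho$ on $\Sb$, let
\[
U_\rho(x)=\int K(x\cdot y)\,d\rho(y),\qquad I(\rho)=\int U_\rho\,d\rho .
\]
Then $E_N(X)=N^2I(\rho_X)-NK(1)$. Positive constants $c,C$ may change from line to line.

\subsection{Stability conditions}

For tangent vectors $v$ at $x$ and $v'$ at $y$, put
\begin{align}
H_\rho(x;v)&=\int\big[K''(x\cdot y)(v\cdot y)^2-K'(x\cdot y)(x\cdot y)\|v\|^2\big]\,d\rho(y),\label{eq:H}\\
\kappa(x,v;y,v')&=K'(x\cdot y)\,v\cdot v'+K''(x\cdot y)(v\cdot y)(x\cdot v').\nonumber
\end{align}
These are the Riemannian Hessian of $U_\rho$ and the mixed second derivative of $K(x\cdot y)$. Differentiating $E_N$ along geodesics shows that $X$ is stable if and only if $\grad U_{\rho_X}(x_i)=0$ for all $i$ and
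\begin{align}\label{eq:stable}
\frac1N\sum_iH_{\rho_X}(x_i;v_i)+\frac1{N^2}\sum_{i,j}\kappa(x_i,v_i;x_j,v_j)\ge0\qquad\text{for all }v_i\perp x_i .
\end{align}
The left side is the Hessian of $E_N/(2N^2)$. Moving only one feature gives
\begin{align}\label{eq:one}
H_{\rho_X}(x_i;v)\ge-K'(1)\|v\|^2/N\qquad\text{for all }v\perp x_i.
\end{align}

\subsection{Small batches}

The rank-deficiency argument of low-rank optimization \citep{journee2010} extends Theorem~\ref{thm:old} to stable configurations.

\begin{prop}\label{prop:small}
Let $f$ be smooth with $f''>0$. Under the assumptions of Theorem~\ref{thm:old}, every stable configuration is a centered regular simplex.
\end{prop}

\begin{proof}
Let $\Gamma$ be the Gram matrix. Put $\Omega_{ij}=K'(\Gamma_{ij})>0$ for $i\neq j$, and $\Omega_{ii}=-\sum_{j\ne i}\Omega_{ij}\Gamma_{ij}$. Stationarity gives $\Omega\Gamma=0$.

We claim that $\Omega\succeq0$. If a unit vector $e$ is orthogonal to all features, then \eqref{eq:stable} with $v_i=c_ie$ reads $c^\top\Omega c\ge0$. Otherwise $1\le\operatorname{rank}\Omega\le N-d$. Hence $N=d+1\ge3$ and $\Omega=\pm cc^\top$ for some vector $c$. The sign is positive because $\Omega_{12}\Omega_{23}\Omega_{31}>0$.

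For any $X'$ with Gram matrix $\Gamma'$, convexity gives $E_N(X')-E_N(X)\ge\operatorname{tr}\Omega(\Gamma'-\Gamma)=\operatorname{tr}\Omega\Gamma'\ge0$. So $X$ is a global minimizer, and Theorem~\ref{thm:old} applies.
\end{proof}

\subsection{Results used in the proofs}

\begin{enumerate}[label=(T\arabic*)]
\item \citep{brv2013} There is $b_d$ such that, for all integers $L\ge1$ and $N\ge b_dL^n$, there is an $N$-point $L$-design on $\Sb$. This is a configuration $X$ for which $\rho_X$ and $\omega$ agree on polynomials of degree at most $L$.
\item \citep{strassen1965} If $\rho(A)\le\omega(A^r)$ for all closed sets $A$, then $W_\infty(\rho,\omega)\le r$.
\item (Bernstein; see \citealp{widder1941}) A smooth function on $(-\infty,s_1]$ that is nonnegative together with all its derivatives equals $\int_{[0,\infty)}e^{\alpha s}d\nu(\alpha)$ for a unique positive measure $\nu$.
\item \citep[Theorem 0.1]{bm1988} A compact real analytic subset of a real analytic manifold is the image of a compact real analytic manifold under a real analytic map.
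\item \citep{ax1971} If $k\geq1$ and $b_1,\dots,b_k\in\Cb[[\eta]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\Cb(b_1,\dots,b_k,e^{b_1},\dots,e^{b_k})$ has transcendence degree at least $k+1$ over $\Cb$.
\item (Complex analytic sets; see \citealp{chirka1989}) The common zero set $Z$ of any family of holomorphic functions is analytic. Its irreducible components form a locally finite family, and each has a connected dense regular locus. Every non-isolated point of $Z$ lies on a nonconstant holomorphic curve germ in $Z$.
\item (Maximum principle; ibid.) Let $Z$ be an analytic subset, without isolated points, of a neighborhood of a closed ball $\overline B$. Let $\varphi$ be holomorphic near $\overline B$. For each $b\in Z\cap B$ there is $z\in Z\cap\partial B$ with $|\varphi(z)|\ge|\varphi(b)|$.
\item (Rouch\'e; ibid.) Let a map to $\Cb^m$ be holomorphic near a closed ball $\overline B\subset\Cb^m$ and have no zero on $\partial B$. It has finitely many zeros in $B$, each of positive multiplicity. The total multiplicity is unchanged by holomorphic perturbations that are sufficiently small on $\overline B$.
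\end{enumerate}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use standard facts on spherical harmonics \citep[see, e.g.,][]{borodachov2019}. Let $P_l(x\cdot y)$ be the reproducing kernel of the harmonics of degree $l$ in $L^2(\omega)$, and let $D_l=P_l(1)$ be their dimension. Then $\sum_{l\le L}D_l\le CL^n$ for $L\ge1$, and
\[
A_l(\rho):=\iint P_l(x\cdot y)\,d\rho(x)d\rho(y)\in[0,D_l],\qquad
\Big|\int P_l(x\cdot y)\,d\rho(x)\Big|\le\sqrt{D_lA_l(\rho)} .
\]
A continuous kernel $K(x\cdot y)$ acts on harmonics of degree $l$ as multiplication by a number $\widehat K_l$. For smooth $K$ we have $K=\sum_l\widehat K_lP_l$, with rapidly decreasing coefficients. Hence $I(\rho)=\widehat K_0+\sum_{l\ge1}\widehat K_lA_l(\rho)$. Rodrigues' formula gives
\begin{align}\label{eq:rodrigues}
\widehat K_l=\frac{\Gamma(d/2)}{\sqrt\pi\,2^l\,\Gamma(l+n/2)}\int_{-1}^1K^{(l)}(s)(1-s^2)^{l+n/2-1}\,ds .
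\end{align}

\begin{lem}[\textbf{from harmonics to transport}]\label{lem:transport}
If $L\ge1$ is an integer and $\sum_{l=1}^LA_l(\rho)\le L^{-3n}$, then $W_\infty(\rho,\omega)\le C/L$, where $C$ depends only on $d$.
\end{lem}

\begin{proof}
All constants in this proof depend only on $d$. Let $m=\lfloor L/(n+1)\rfloor+1$. Define the Jackson kernel
\[
\Phi(\cos\theta)\propto\Big(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\Big)^{2n+2},\qquad\int\Phi(x\cdot y)\,d\omega(y)=1 .
\]
It is a nonnegative polynomial of degree at most $L$, and $|\widehat\Phi_l|\le1$. The law of $\theta=\dist(x,y)$ under $\Phi(x\cdot y)d\omega(y)$ does not depend on $x$. The quotient of sines is at most $\min(m,\pi/\theta)$ in absolute value, and at least $cm$ for $\theta\le1/m$. Integration against $\sin^{n-1}\theta\,d\theta$ therefore gives
\begin{align}\label{eq:moments}
\Eb\,\theta^j\le CL^{-j}\qquad(1\le j\le n+1).
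\end{align}
The function $\psi(y)=\int\Phi(x\cdot y)d\rho(x)$ satisfies $|\psi-1|\le\sum_{l=1}^L\sqrt{D_lA_l(\rho)}\le CL^{-n}$. By Markov's inequality there is $C_1\ge1$ such that $\theta\le C_1/L$ with probability at least $1/2$. Consequently
\begin{align}\label{eq:caps}
\rho(\scap(p,s))\le2\int_{\scap(p,2s)}\psi\,d\omega\le Cs^n\qquad(s\ge C_1/L).
\end{align}

Let $r=R/L$, with $R\ge C_1$ to be chosen. By (T2) it suffices to prove $\rho(A)\le\omega(A^{2r})$ for each nonempty closed $A$. We may assume that $T=\{x:\dist(x,A)\ge2r\}$ is nonempty. Put
\[
\phi(x)=\min\{1,(\dist(x,T)/r-1)_+\}.
\]
This function is $1/r$-Lipschitz, equals $1$ on $A$, and vanishes on $T^r$. Choose a maximal $2r$-separated subset $p_1,\dots,p_k$ of the nonempty level set $\{\dist(\cdot,T)=r\}$.

For each $j$, take the open cap of radius $r/2$ around the midpoint of a shortest geodesic from $p_j$ to $T$. It lies in $T^r$ and in the open cap of radius $r$ around $p_j$. These $k$ caps are therefore disjoint subsets of $T^r\setminus T$, and
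\begin{align}\label{eq:slack}
\int\phi\,d\omega\le\omega(\Sb\setminus T)-ckr^n\le\omega(A^{2r})-ckr^n .
\end{align}

If $\phi(x)\ne\phi(y)$, a shortest geodesic from $x$ to $y$ contains a point where $0<\phi<1$. That point is within $r$ of the level set, hence within $3r$ of some $p_j$. Thus $x\in\scap(p_j,3r+\dist(x,y))$. By \eqref{eq:moments} and \eqref{eq:caps},
\[
\iint|\phi(x)-\phi(y)|\,\Phi(x\cdot y)\,d\rho(x)d\omega(y)
\le\sum_{j=1}^k\Eb\Big[\frac\theta r\,\rho(\scap(p_j,3r+\theta))\Big]\le\frac{Ckr^n}R .
\]
Combining this with \eqref{eq:slack} and $L^{-n}=r^n/R^n$, we obtain
\[
\rho(A)\le\int\phi\,d\rho\le\int\phi\psi\,d\omega+\frac{Ckr^n}R
\le\omega(A^{2r})-kr^n\Big(c-\frac C{R^n}-\frac CR\Big).
\]
For $R$ large enough, depending only on $d$, the last parenthesis is positive.
\end{proof}

\begin{lem}[\textbf{coefficients of a power mixture}]\label{lem:coeff}
Let $f$ be a power mixture, and fix $d,\mu,\sigma$. Then $\widehat K_1\ge\widehat K_2\ge\dots>0$, and $\widehat K_L\ge e^{-CL\log L}$ for $L\ge2$. For all sufficiently large $L$,
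\[
\sum_{l>2L}\widehat K_lD_l\le L^{-3n}\widehat K_L .
\]
\end{lem}

\begin{proof}
For $b>0$, let $e_l(b)>0$ be the $l$-th coefficient of $e^{bt}$. Evaluation at $t=1$ gives $\sum_le_l(b)D_l=e^b$. Let $s$ be a random variable on $(-1,1)$ with density proportional to $e^{bs}(1-s^2)^{l+n/2-1}$. By \eqref{eq:rodrigues} and an integration by parts,
\[
\frac{e_{l+1}(b)}{e_l(b)}=\frac{b\,\Eb(1-s^2)}{2l+n}=\Eb s .
\]
Since $1-s^2\le2(1-s)$, we get $(l+n/2)\,\Eb s\le b(1-\Eb s)$. Hence
\begin{align}\label{eq:ratio}
e_{l+1}(b)/e_l(b)\le b/(b+l).
\end{align}
We have $K'(t)=\beta\int\mu^\alpha e^{\alpha\beta(t-1)}d\nu(\alpha)$. So for $l\ge1$, formula \eqref{eq:rodrigues} yields
\begin{align}\label{eq:mixture}
\widehat K_l=\frac{\beta\,\nu(\{0\})}d\,\mathbf 1_{l=1}+\int_{(0,\infty)}\alpha^{-1}\mu^\alpha e^{-\alpha\beta}e_l(\alpha\beta)\,d\nu(\alpha).
\end{align}
Positivity and monotonicity follow. Choose $\alpha_0>0$ with $\nu([\alpha_0,\infty))>0$. Then $K^{(L)}\ge c(\alpha_0\beta)^{L-1}$ on $[-1,1]$, and \eqref{eq:rodrigues} gives $\widehat K_L\ge e^{-CL\log L}$.

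For the tail, split the integral in \eqref{eq:mixture} at $\alpha\beta=L^{3/2}$. If $b\le L^{3/2}$ and $l>2L$, then \eqref{eq:ratio} gives
\[
e_l(b)\le(1+L^{-1/2})^{-(l-L)}e_L(b)\le e^{-\sqrt l/4}e_L(b).
\]
It follows that
\[
\sum_{l>2L}\widehat K_lD_l\le\widehat K_L\sum_{l>2L}D_le^{-\sqrt l/4}+\int_{\alpha\beta>L^{3/2}}\alpha^{-1}\mu^\alpha\,d\nu(\alpha).
\]
The last integral is at most $\beta e^{-L^{3/2}}w(\mu e^\beta)$. After division by $\widehat K_L\ge e^{-CL\log L}$, both terms decay faster than every power of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
(a)$\Rightarrow$(b). Let $L=\lfloor\frac12(N/b_d)^{1/n}\rfloor$. By (T1) some $N$-point configuration has $A_1=\dots=A_{2L}=0$. Comparing a minimizer $X$ with it, and using Lemma~\ref{lem:coeff}, we get for large $N$
\[
\widehat K_L\sum_{l=1}^LA_l(\rho_X)\le I(\rho_X)-\widehat K_0\le\sum_{l>2L}\widehat K_lD_l\le L^{-3n}\widehat K_L .
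\]
Now apply Lemma~\ref{lem:transport}.

(a)$\Rightarrow$(c). A power mixture is smooth. For stable $X$, take the trace in \eqref{eq:one} and average over $i$. With $\Delta$ the spherical Laplacian, this gives
\[
\sum_{l\ge1}l(l+d-2)\widehat K_lA_l(\rho_X)=-\int\Delta U_{\rho_X}\,d\rho_X\le\frac{nK'(1)}N .
\]
Hence $\sum_{l=1}^LA_l(\rho_X)\le Ce^{CL\log L}/N$. This is at most $L^{-3n}$ for $L=\lfloor c\log N/\log\log N\rfloor$, with $c$ small and $N$ large. Apply Lemma~\ref{lem:transport}, and enlarge the constant to cover the remaining $N\ge3$.

Each of (b) and (c) implies (d).

(d)$\Rightarrow$(a). Sampling the features independently from any $\rho$ shows that $\min E_N\le N(N-1)I(\rho)$. Dividing by $N^2$ and using (d), we find that $\omega$ minimizes $I$. Testing with $(1+\varepsilon Y)\omega$, where $Y$ is a harmonic of degree $l\ge1$, gives $\widehat K_l\ge0$.

By \eqref{eq:F}, this holds for each kernel $t\mapsto F(s+\beta t)$ with $s\in\Rb$ and $\beta>0$. The function $F$ is continuous. The property is preserved when $F$ is replaced by its convolution $F_\varepsilon$ with a nonnegative smooth mollifier of compact support. Divide \eqref{eq:rodrigues} by $\beta^l$ and let $\beta\to0$. We obtain $F_\varepsilon^{(l)}(s)\ge0$ for all $s$ and all $l\ge1$.

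Thus every distributional derivative of $F$ of positive order is a positive measure. In particular, $F$ is smooth. Applying (T3) on increasing half-lines, and using uniqueness, gives $F'(s)=\int e^{\alpha s}d\nu(\alpha)$ on $\Rb$. Since $(f(u)/u)'=F(\log u)/u^2$, the function $f$ is smooth, and $u^2f''(u)=\int u^\alpha d\nu(\alpha)$.

Finally, if $\nu((0,\infty))=0$, then $K$ is affine and nondecreasing. For even $N$, splitting the features equally between two antipodal points would minimize $E_N$, contrary to (d).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}

We assume the hypotheses of Theorem~\ref{thm:collapse} from now on. By \eqref{eq:Kprime}, $K'=p/q$ for entire functions $p,q$ with no common zero, and $K'$ has a pole $t_0$. The function $w$ has finitely many poles, none of them in $(0,\infty)$. Hence there is $\delta\in(0,1]$ such that $q$ has no zero in the strip $|\operatorname{Im}t|<\delta$. In particular $t_0\notin\Rb$. The function $K$ extends holomorphically to this strip, and we evaluate $K$ itself only there.

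For $a\in\Cb^d$, let $B_a$ be the open ball with center $a$ and radius $\delta/(4+4\|a\|)$. For $z,z'\in B_a$ we have $|\langle z,z'\rangle-\|a\|^2|\le\delta/2$. So
\[
\kk(z,z')=K(\langle z,z'\rangle)
\]
is a bounded Hermitian kernel on $B_a$, holomorphic in $z$.

\textbf{Hulls and positive sets.} For a complex ball $B$, let $\Ac(B)$ be the Hilbert space of square-integrable holomorphic functions on $B$. Its dual contains the point evaluations $\delta_z$ and their derivatives. Any bounded Hermitian kernel $\kk$ on $B$ that is holomorphic in its first variable defines a continuous Hermitian form on the dual. If $\lambda(g)=\int_Bg\phi$ with $\phi\in L^2(B)$, the form is $Q(\lambda)=\iint\kk(z,z')\phi(z)\overline{\phi(z')}$. This does not depend on the choice of $\phi$, and
\begin{align}\label{eq:Q}
Q\Big(\sum_jc_j\delta_{z_j}\Big)=\sum_{i,j}c_i\overline{c_j}\,\kk(z_i,z_j).
\end{align}

For nonempty $S\subset B$, let $\Dc(S)$ be the span of the differences $\delta_z-\delta_{z'}$ with $z,z'\in S$. We call $S$ \emph{positive} if $Q\ge0$ on $\Dc(S)$. The \emph{hull} $\widehat S$ is the common zero set in $B$ of all $g\in\Ac(B)$ that vanish on $S$. It is an analytic subset of $B$, contained in the complex affine hull of $S$. A function in $\Ac(B)$ that is constant on $S$ is constant on $\widehat S$. By duality,
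\begin{align}\label{eq:hull}
\Dc(\widehat S)\subset\overline{\Dc(S)}.
\end{align}

\begin{lem}[\textbf{positive sets are discrete}]\label{lem:positive}
A positive subset of $B_a$ has no accumulation point in $B_a$.
\end{lem}

\begin{proof}
Suppose that a positive set has one. Its hull is positive by \eqref{eq:hull} and has positive dimension. So there is an injective holomorphic map $\xi$ from the unit disc $\Db$ to $B_a$ whose image is positive. Let $\Lambda$ be the complex affine hull of $\xi(\Db)$. For $z\in\Cb^d$ and $\eta\in\Db$, put
\[
\tau_z(\eta)=\langle z,\xi(\bar\eta)\rangle .
\]
This is linear in $z$ and holomorphic in $\eta$. If $z\in\Lambda$ and $\tau_z$ is constant, then $\langle z,\cdot\rangle$ is constant on $\Lambda$, so $\tau_z\equiv\|z\|^2$ is real. Thus $q\circ\tau_z\not\equiv0$ for every $z\in\Lambda$, and
\[
g_z=(K'\circ\tau_z)\,\tau_z'
\]
is a meromorphic function on $\Db$.

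\emph{Step 1: admissible sets.} Let $\Db'=\{|\eta|<1/2\}$ and $C_0=16\sup_{B_a\times B_a}|\kk|$. Call a nonempty set $S\subset\Lambda$ \emph{admissible} if it lies in some ball $B_b$, each $g_z$ with $z\in S$ is holomorphic on $\Db'$, and
\begin{align}\label{eq:admissible}
\sup_{\Db'}\Big|\sum_jc_jg_{z_j}\Big|^2\le C_0\,Q(\lambda)\qquad\text{for all }\lambda=\sum_jc_j\delta_{z_j}\in\Dc(S).
\end{align}
By \eqref{eq:Q}, this does not depend on the choice of $b$. Nonempty subsets of admissible sets are admissible.

The disc $\xi(\Db)$ is admissible. Indeed, for $z\in\xi(\Db)$ the function $g_z$ is the derivative of $\eta\mapsto\kk(z,\xi(\bar\eta))$. The Cauchy--Schwarz inequality for $Q$ on $\Dc(\xi(\Db))$ gives
\[
\Big|\sum_jc_j\big[\kk(z_j,\xi(\bar\eta))-\kk(z_j,\xi(0))\big]\Big|^2\le Q(\lambda)\,Q(\delta_{\xi(\bar\eta)}-\delta_{\xi(0)})\le\frac{C_0}4\,Q(\lambda)\qquad(\eta\in\Db).
\]
Cauchy's estimate for the derivative now gives \eqref{eq:admissible}.

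\emph{Step 2: the hull in $B_b$ of an admissible set $S\subset B_b$ is admissible.} Point evaluations are linearly independent, so $J(\sum c_j\delta_{z_j})=\sum c_jg_{z_j}$ is well defined on $\Dc(S)$. By \eqref{eq:admissible}, $J$ is a bounded map into the bounded holomorphic functions on $\Db'$. It extends to the closure of $\Dc(S)$ in $\Ac(B_b)^*$, where it still satisfies $\sup|J\lambda|^2\le C_0Q(\lambda)$. Fix $z_0\in S$. By \eqref{eq:hull} we may define
\[
\tilde g_z=g_{z_0}+J(\delta_z-\delta_{z_0})\qquad(z\in\widehat S).
\]
Since $\widehat S\subset\Lambda$, it suffices to prove that $\tilde g_z=g_z$.

Fix $\eta\in\Db'$. The bounded functional $\lambda\mapsto(J\lambda)(\eta)$ has the form $\lambda\mapsto\lambda(\varphi)$ for some $\varphi\in\Ac(B_b)$. After adding a constant to $\varphi$, we have $\varphi(z)=\tilde g_z(\eta)$ on $\widehat S$. The function
\[
z\longmapsto q(\tau_z(\eta))\,\varphi(z)-p(\tau_z(\eta))\,\tau_z'(\eta)
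\]
belongs to $\Ac(B_b)$ and vanishes on $S$, hence on $\widehat S$. As $\eta$ was arbitrary, $(q\circ\tau_z)\tilde g_z=(p\circ\tau_z)\tau_z'$ on $\Db'$ for every $z\in\widehat S$. Since $q\circ\tau_z\not\equiv0$, we conclude that $\tilde g_z=g_z$.

\emph{Step 3: avoiding the pole.} Let $Y\subset\Lambda$ be the set of all non-isolated points of admissible sets. It contains $\xi(\Db)$. Given $b\in Y$, intersect a corresponding admissible set with $B_b$, take its hull in $B_b$, and discard the isolated points. By Step 2 and (T6), we obtain
\begin{align}\label{eq:Zb}
\text{an analytic subset $Z_b$ of $B_b$, without isolated points, such that }b\in Z_b\subset Y.
\end{align}

For $z\in Y$, the function $\tau_z$ omits $t_0$ on $\Db'$. If $\tau_z$ is constant, this holds because it is real. If a nonconstant $\tau_z$ took the value $t_0$ with multiplicity $m$, then $g_z$ would have a pole of order at least $m-(m-1)=1$.

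Let $\ell(z)=\tau_z(0)-t_0$. We claim that for some $c>0$,
\begin{align}\label{eq:growth}
|\ell(z)|\ge c\,(1+\|z\|)\qquad(z\in\overline Y).
\end{align}
Otherwise there are $z_j\in Y$ with $\ell(z_j)/(1+\|z_j\|)\to0$. We may assume that $(z_j,1)/(1+\|z_j\|)\to(v,s)$, where $s\ge0$ and $\|v\|+s=1$. The zero-free functions $(\tau_{z_j}-t_0)/(1+\|z_j\|)$ converge uniformly on $\Db'$ to $\tau_v-st_0$, which vanishes at $0$. By Hurwitz's theorem, $\tau_v\equiv st_0$. Hence $\langle v,z\rangle=st_0$ for all $z\in\Lambda$. Take $z=z_j$, divide by $1+\|z_j\|$, and pass to the limit. This gives $\|v\|^2=s^2t_0$. Since $t_0\notin\Rb$, we get $s=0$ and $v=0$, a contradiction.

\emph{Step 4: the maximum principle.} Let $\Theta(z)=(1,z)/\ell(z)^2\in\Cb^{d+1}$. By \eqref{eq:growth}, $\|\Theta(z)\|\le C/(1+\|z\|)$ on $\overline Y$. So $\|\Theta\|$ attains its maximum over $\overline Y$ at some point $z_*$. Put $\varphi(z)=\langle\Theta(z),\Theta(z_*)\rangle$. For $z\neq z_*$ the vectors $(1,z)$ and $(1,z_*)$ are not proportional. Hence
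\begin{align}\label{eq:peak}
|\varphi(z)|<|\varphi(z_*)|\qquad(z\in\overline Y\setminus\{z_*\}).
\end{align}
Choose a ball $B$ centered at $z_*$, so small that $\ell\ne0$ on $\overline B$ and $\overline B\subset B_b$ for all $b\in B$. For each $b\in Y\cap B$, statements \eqref{eq:Zb} and (T7) give a point $z\in Y\cap\partial B$ with $|\varphi(z)|\ge|\varphi(b)|$. Let $b\to z_*$. By compactness, some point of $\overline Y\cap\partial B$ violates \eqref{eq:peak}.
\end{proof}

In the next two lemmas, $\rho$ is the weak limit of the empirical measures $\rho_j$ of stable configurations whose sizes tend to infinity. The potentials $U_{\rho_j}$ are holomorphic on a fixed complex neighborhood of $\Sb$. By equicontinuity they converge locally uniformly there to $U_\rho$, and so do all their derivatives.

Each point of $\supp\rho$ is a limit of features. Stationarity and \eqref{eq:one} therefore give
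\begin{align}\label{eq:limit1}
\grad U_\rho(x)=0\quad\text{and}\quad H_\rho(x;\cdot)\ge0\qquad(x\in\supp\rho).
\end{align}
Passing to the limit in \eqref{eq:stable} gives
\begin{align}\label{eq:limit2}
\int H_\rho(x;v(x))\,d\rho(x)+\iint\kappa(x,v(x);y,v(y))\,d\rho(x)d\rho(y)\ge0
\end{align}
for every continuous tangent field $v$. By density in $L^2(\rho)$, this holds for every bounded Borel tangent field.

\begin{lem}[\textbf{limits of stable configurations}]\label{lem:finite}
The measure $\rho$ has finite support.
\end{lem}

\begin{proof}
The critical set $\mathcal C$ of $U_\rho$ on $\Sb$ is compact and real analytic, and it contains $\supp\rho$. By (T4), $\mathcal C=\pi(\mathcal M)$ for a compact real analytic manifold $\mathcal M$ and an analytic map $\pi$. A continuous surjection between compact metric spaces has a Borel right inverse, so fix such an inverse $\iota:\mathcal C\to\mathcal M$. Let $\tilde\rho=\iota_*\rho$ and $\Sigma=\supp\tilde\rho$. Then $\pi(\Sigma)=\supp\rho$.

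Suppose that $\supp\rho$ is infinite. Then there is a convergent sequence $s_j\to s_*$ in $\Sigma$ whose images $\pi(s_j)$ are distinct. Put $a=\pi(s_*)$. In analytic coordinates near $s_*$, extend $\pi$ holomorphically to a ball $B\subset\Cb^m$ centered at $s_*$, with $\pi(B)\subset B_a$. Let $\widetilde Q$ be the form on $\Ac(B)^*$ defined by the kernel $\kk(\pi(s),\pi(s'))$.

\emph{Step 1: positivity on derivatives.} Since $(\grad U_\rho)\circ\pi\equiv0$, the Hessian of $U_\rho$ at $\pi(s)$ vanishes on the range of $d\pi(s)$ for every $s\in\mathcal M$. Take points $y_1,\dots,y_k\in\Sigma\cap B$, vectors $\zeta_1,\dots,\zeta_k\in\Rb^m$, and small neighborhoods $O_i$ of $y_i$ in $\mathcal M$. Apply \eqref{eq:limit2} to the field
\[
v(x)=\sum_i\frac{\mathbf 1_{O_i}(\iota(x))}{\tilde\rho(O_i)}\;d\pi(\iota(x))\,\zeta_i\qquad(x\in\mathcal C),
\]
extended by zero. The first integral vanishes. Shrinking each $O_i$ to $y_i$, we obtain
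\[
\sum_{i,j}\kappa\big(\pi(y_i),d\pi(y_i)\zeta_i;\ \pi(y_j),d\pi(y_j)\zeta_j\big)\ge0 .
\]
The left side equals $\widetilde Q(\lambda)$ for the functional $\lambda(g)=\sum_idg(y_i)\zeta_i$. The matrix of this form in the variables $\zeta_i$ is real and symmetric, so $\widetilde Q(\lambda)\ge0$ for complex $\zeta_i$ as well. Hence $\widetilde Q\ge0$ on the closed span $\mathcal V\subset\Ac(B)^*$ of all first-derivative functionals at points of $\Sigma\cap B$.

\emph{Step 2: from derivatives to differences.} The annihilator of $\mathcal V$ is $\mathcal N=\{g\in\Ac(B):dg=0\text{ on }\Sigma\cap B\}$. The set
\[
Z=\{s\in B: dg(s)=0\text{ for all }g\in\mathcal N\}
\]
is analytic and contains $\Sigma\cap B$. By local finiteness, one of its irreducible components $Z_0$ contains infinitely many $s_j$. Each $g\in\mathcal N$ is constant on the connected regular locus of $Z_0$, hence on $Z_0$. By duality, $\Dc(Z_0)\subset\mathcal V$, so $\widetilde Q\ge0$ on $\Dc(Z_0)$.

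By \eqref{eq:Q}, $\pi(Z_0)$ is a positive subset of $B_a$. It accumulates at $a$, contradicting Lemma~\ref{lem:positive}.
\end{proof}

\begin{lem}[\textbf{isolated critical points}]\label{lem:isolated}
Every critical point of $U_\rho$ on $\Sb$ is an isolated critical point of $U_\rho$ on the complex quadric $\mathcal Q=\{z\in\Cb^d:z\cdot z=1\}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:finite}, $\rho=\sum_im_i\delta_{y_i}$ is a finite sum with $m_i>0$. We first show that the $y_i$ span $\Rb^d$. If a unit vector $e$ were orthogonal to all of them, then \eqref{eq:H} and \eqref{eq:limit1} would give
\[
0\le\sum_im_iH_\rho(y_i;e)=-\sum_{i,j}m_im_jK'(y_i\cdot y_j)\,y_i\cdot y_j .
\]
But $K'$ is strictly increasing on $[-1,1]$, so $tK'(t)\ge tK'(0)$ there, with strict inequality at $t=1$. The double sum therefore exceeds $K'(0)\|\sum_im_iy_i\|^2\ge0$, a contradiction.

A point $z\in\mathcal Q$ near $\Sb$ is critical exactly when
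\[
V(z)=\chi(z)\,z,\qquad\text{where }V(z)=\sum_im_iK'(z\cdot y_i)\,y_i\ \text{ and }\ \chi(z)=V(z)\cdot z .
\]
Let $x\in\Sb$ be critical.

\emph{Case 1: $\chi(x)=0$.} By \eqref{eq:H}, $H_\rho(x;v)=\sum_im_iK''(x\cdot y_i)(v\cdot y_i)^2$, and each term is nonnegative. For a tangent vector $v\neq0$, some $y_i$ has $v\cdot y_i\ne0$. Then $|x\cdot y_i|<1$, so the corresponding term is positive. The Hessian is thus nondegenerate, and the holomorphic inverse function theorem shows that $x$ is isolated.

\emph{Case 2: $\chi(x)\ne0$.} Suppose that $x$ is not isolated. By (T6) there is a nonconstant holomorphic germ $z(\eta)$ of critical points with $z(0)=x$. The germs
\[
b_i(\eta)=\beta\,(z(\eta)-x)\cdot y_i
\]
vanish at $0$. They are not all zero, because the $y_i$ span. Renumber them so that $b_1,\dots,b_k$ form a basis of their span over $\mathbb Q$, and let $\mathbb F=\Cb(e^{b_1},\dots,e^{b_k})$.

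Every $e^{b_i}$ is algebraic over $\mathbb F$. By \eqref{eq:Kprime}, $K'(z\cdot y_i)$ is a rational function of $e^{b_i}$, so the coordinates of $V(z(\eta))$ are algebraic over $\mathbb F$. The same holds for $\chi$, because $\chi^2=V\cdot V$ along the germ. It then holds for the coordinates of $z=V/\chi$, and hence for all $b_i$. Therefore $\Cb(b_1,\dots,b_k,e^{b_1},\dots,e^{b_k})$ has transcendence degree at most $k$. This contradicts (T5).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
Suppose that there is a sequence of stable configurations whose numbers of distinct features tend to infinity. Their sizes tend to infinity, and after passing to a subsequence their empirical measures $\rho_j$ converge weakly to some $\rho$.

By Lemma~\ref{lem:isolated} and compactness, $U_\rho$ has finitely many critical points on $\Sb$. Around each one, choose a closed coordinate ball in $\mathcal Q$ on which the coordinate gradient of $U_\rho$ vanishes only at that point. Let $M_0$ be the sum of the multiplicities of these zeros.

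For large $j$, (T8) shows that $U_{\rho_j}$ has at most $M_0$ critical points in these balls. On the rest of $\Sb$, $\|\grad U_\rho\|$ is bounded away from zero, so $U_{\rho_j}$ has no critical point there. Every feature of the $j$-th configuration is a critical point of $U_{\rho_j}$. Hence that configuration has at most $M_0$ distinct features for all large $j$, a contradiction.
\end{proof}

\end{document}
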